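\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ASet}{{\mathcal A}}
\newcommand{\CSet}{{\mathcal C}}
\newcommand{\DSet}{{\mathcal D}}
\newcommand{\ESet}{{\mathcal E}}
\newcommand{\GSet}{{\mathcal G}}
\newcommand{\LSet}{{\mathcal L}}
\newcommand{\PSet}{{\mathcal P}}
\newcommand{\SSet}{{\mathcal S}}
\newcommand{\TSet}{{\mathcal T}}
\newcommand{\USet}{{\mathcal U}}
\newcommand{\VSet}{{\mathcal V}}
\newcommand{\XSet}{{\mathcal X}}
\newcommand{\ZSet}{{\mathcal Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\kell}{\kappa_{\mathrm{ell}}}
\newcommand{\kstat}{\kappa_{\mathrm{stat}}}
\newcommand{\kadmm}{\kappa_{\mathrm{ADMM}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
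\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{\textsf{On the domains of invariant ellipsoids,\\[1mm] linear feedback, and ADMM-based MPC}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
This paper determines how much of the maximal control invariant set can be covered without nonlinear control action. We consider linear systems with $n$ states and symmetric constraints. We first show that an ellipsoid, which is invariant under a static linear feedback, always covers this set after scaling by any factor above $2n$. We then turn to the linear regime of real-time ADMM. Even with one iteration per time step, its worst-case factor is much smaller. It equals the maximal projection constant, which is $4/3$ for $n=2$ and asymptotic to $\sqrt n$. Finally, we construct systems for which ellipsoids require a factor arbitrarily close to $2n-1$, and systems for which every static linear feedback requires a factor of order $n$. No bound depends on the number of inputs, the time constants, or the conditioning of the system.

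\section{Introduction}

A main reason for using model predictive control (MPC) is the size of its domain. With a long horizon, MPC steers almost every state to the origin from which the constraints can be satisfied at all. These states form the maximal control invariant set $\CSet$, which is usually hard to compute. Many certificates are therefore based on linear closed-loop dynamics. Examples are invariant ellipsoids obtained from linear matrix inequalities (LMIs) \cite{Boyd1994,Kothare1996,Hu2001} and the maximal admissible set $\TSet_K$ of a feedback $u=Kx$ \cite{Gilbert1991}. Both are known to be conservative \cite{Blanchini1999}.

A third certificate of this kind was found by Schulze Darup and Book \cite{SchulzeDarup2019} for MPC with a fixed number $M$ of iterations of the alternating direction method of multipliers (ADMM). They describe an invariant set on which plant and optimizer jointly evolve linearly. A slice $\SSet$ of this set consists of initial states with guaranteed convergence and constraint satisfaction, also for $M=1$. Later analyses cover active constraints but require sufficiently many iterations \cite{Liao2020,Srikanthan2024}. The benchmark in \cite{SchulzeDarup2019} contains a surprising observation. The volume of $\SSet$ is up to $31$ times that of the admissible set of the linear quadratic regulator (LQR), although both controllers act linearly there. This raises two questions. How close to $\CSet$ can linear behavior get? And does the memory of the optimizer offer anything that a better static gain could not?

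Existing results give partial answers. John's theorem \cite{John1948} provides an ellipsoid within a factor $\sqrt n$ of a symmetric set $\CSet$, but this ellipsoid need not be invariant. Cannon and Kouvaritakis \cite{Cannon2005} show that optimized controller dynamics lead to the same maximal invariant ellipsoids as the best static gain, without comparing either to $\CSet$. Blanchini and Pellegrino \cite{Blanchini2003} reproduce a constrained optimal trajectory from a given initial state by a linear compensator. For two-stage robust optimization, square-root bounds on the loss of affine policies are known \cite{Bertsimas2012}. We are not aware of an earlier bound, in terms of $n$ alone, on the gap between $\CSet$ and the best invariant ellipsoid or the best set $\TSet_K$.

In this paper, we answer both questions for symmetric constraints. Our main result is a counterpart of John's theorem for invariant ellipsoids, in which the worst-case factor lies between $2n-1$ and $2n$. Using $\TSet_K$ instead of an ellipsoid does not improve the order $n$. In contrast, the worst-case factor of the slice $\SSet$ is exactly the maximal projection constant $\lambda_n\leq\sqrt n$. Hence, the memory of the optimizer does enlarge the domain, and ellipsoids cannot detect this. Two tools are borrowed. One is the comparison of peak and energy gains by Boyd and Doyle \cite{Boyd1987}, together with their use of widely separated time scales. The other is the classical duality between linear liftings and projections. The main new step is to read an infeasibility certificate of the LMIs as a system of order $n$ that recovers the initial state from any admissible trajectory backward in time.

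Section~\ref{sec:background} recalls the ADMM scheme, and Section~\ref{sec:loss} states the main theorem. The upper bounds are derived in Sections~\ref{sec:ellipsoids} and~\ref{sec:design}. Section~\ref{sec:benchmarks} provides the worst-case systems, and Section~\ref{sec:conclusions} lists what remains open.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. A contraction is a matrix with spectral norm at most one. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and $(x,u)$ denotes a stacked column vector. Ellipsoids are centered at the origin and have nonempty interior. The imaginary unit is $\iu$.

\section{Background on ADMM-based MPC and its linear regime}
\label{sec:background}

We study the system
\begin{equation}
\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0,
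\end{equation}
with the constraints $x(k)\in\XSet\subset\R^n$ and $u(k)\in\USet\subset\R^m$. The following assumption applies throughout.

\begin{assum}
\label{ass:main}
The pair $(A,B)$ is stabilizable. The sets $\XSet$ and $\USet$ are compact boxes with nonempty interior that are symmetric about the origin.
\end{assum}

With $v:=(x,u)$, $s:=n+m$, and positively scaled unit vectors $c_i$, the constraints read
\begin{equation}
\label{eq:setD}
v(k)\in\DSet:=\XSet\times\USet=\{v\in\R^{n+m}\mid |c_i^\top v|\leq1,\ i=1,\dots,s\}.
\end{equation}
A trajectory of \eqref{eq:sys} is \emph{admissible} if \eqref{eq:setD} holds for every $k\in\N$. The maximal control invariant set $\CSet$ consists of the initial states of all admissible trajectories. No controller can satisfy the constraints outside of $\CSet$. A gain $K$ is \emph{stabilizing} if $S:=A+BK$ is Schur stable. In this case,
$$
\TSet_K:=\{x\in\R^n\mid (S^kx,KS^kx)\in\DSet,\ \forall k\in\N\}
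$$
is a symmetric polytope with the origin in its interior \cite{Gilbert1991}. By an \emph{invariant ellipsoid}, we mean an ellipsoid $\ESet$ with $S\ESet\subseteq\ESet\subseteq\TSet_K$ for some stabilizing $K$.

We next recall the scheme of \cite{SchulzeDarup2019}, which builds on \cite{Jerez2014}. Let $R\succ0$ and $Q\succeq0$ with $(A,Q)$ detectable. Let $P$ be the stabilizing solution of the Riccati equation, and let $K$ be the LQR gain. For a horizon $N$, a \emph{plan} is a vector
$$
z=\big(\hat u(0),\hat x(1),\dots,\hat u(N-1),\hat x(N)\big).
$$
The plans that obey \eqref{eq:sys} with $\hat x(0)=x$ form an affine space $\ASet(x)$, and the constraints on a plan define the box $\ZSet:=(\USet\times\XSet)^N$. The MPC cost with stage weights $Q$ and $R$ and terminal weight $P$ equals $\frac12z^\top Hz+x^\top Qx$ for a block-diagonal $H\succeq0$. At the state $x=x(k)$, the controller performs $M\geq1$ iterations
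\begin{subequations}
\label{eq:admm}
\begin{align}
y^{(j+1)}&:=\arg\min_{y\in\ASet(x)}\ \tfrac12y^\top Hy+\tfrac\rho2\big\|y-z^{(j)}+\rho^{-1}\mu^{(j)}\big\|^2,\label{eq:admmY}\\
z^{(j+1)}&:=\proj_\ZSet\big(y^{(j+1)}+\rho^{-1}\mu^{(j)}\big),\label{eq:admmZ}\\
\mu^{(j+1)}&:=\mu^{(j)}+\rho\big(y^{(j+1)}-z^{(j+1)}\big)
\end{align}
\end{subequations}
with $\rho>0$ and applies the first input of $z^{(M)}(k)$. The iterations start from
\begin{equation}
\label{eq:updates}
\begin{aligned}
z^{(0)}(0)&:=D_0x_0, &\qquad z^{(0)}(k+1)&:=D_zz^{(M)}(k),\\
\mu^{(0)}(0)&:=0, & \mu^{(0)}(k+1)&:=D_\mu\mu^{(M)}(k).
\end{aligned}
\end{equation}
The \emph{shift-LQR update} is the matrix $D_z$ that deletes the first input and state of a plan and appends $(K\hat x(N),S\hat x(N))$.

Removing the projection from \eqref{eq:admmZ} leaves a linear system with the state $(x,z^{(0)},\mu^{(0)})$. We call it the \emph{linear loop}. Let $\SSet$ be the set of all $x_0$ for which, at all times, $x(k)\in\XSet$, $z^{(0)}(k)\in\ZSet$, and no projection changes its argument. This is the slice that is evaluated in \cite[Sect.~8]{SchulzeDarup2019}. On $\SSet$, the controller coincides with the linear loop and satisfies all constraints.

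\section{Loss factors and their worst-case values}
\label{sec:loss}

We measure the conservatism of a set $\GSet\subseteq\CSet$ by its \emph{loss factor}
$$
\kappa(\GSet):=\inf\{t>0\mid \CSet\subseteq t\,\GSet\}.
$$
For a given system and given constraints, we consider three best-case values:
\begin{itemize}
\item $\kell$ is the infimum of $\kappa(\ESet)$ over all invariant ellipsoids.
\item $\kstat$ is the infimum of $\kappa(\TSet_K)$ over all stabilizing gains.
\item $\kadmm$ is, for fixed $M$, $Q$, and $R$, the infimum of $\kappa(\SSet)$ over all $N$, $\rho$, $D_0$, $D_z$, and $D_\mu$ that render the linear loop Schur stable.
\end{itemize}
Clearly, $\kstat\leq\kell$. It will turn out that $\kadmm$ does not depend on $M$, $Q$, or $R$.

We need one constant from the geometry of normed spaces. For a subspace $\LSet\subseteq\R^d$, let $\lambda(\LSet)$ be the minimum of $\|\Pi\|_\infty$ over all linear projections $\Pi$ onto $\LSet$. The \emph{maximal projection constant} $\lambda_n$ is the supremum of $\lambda(\LSet)$ over all $d$ and all $\LSet$ of dimension $n$. It is known that $\lambda_n\leq\sqrt n$ \cite{Kadec1971}, that $\lambda_n/\sqrt n\to1$ \cite{Koenig1985}, and that $\lambda_2=4/3$ \cite{Chalmers2010}. These facts serve to interpret the following theorem and are not used in its proof.

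\begin{thm}
\label{thm:main}
Let $n\geq1$ and $M\geq1$. With suprema taken over all systems with $n$ states that satisfy Assumption~\ref{ass:main}, we have
\begin{subequations}
\begin{align}
2n-1\ \leq\ \sup\kell\ &\leq\ 2n,\label{eq:mainEll}\\
\tfrac4\pi\lfloor n/2\rfloor\ \leq\ \sup\kstat\ &\leq\ 2n,\label{eq:mainStat}\\
\sup\kadmm\ &=\ \lambda_n.\label{eq:mainADMM}
\end{align}
\end{subequations}
The lower bounds in \eqref{eq:mainEll} and \eqref{eq:mainStat} already hold for single-input systems. The upper bound in \eqref{eq:mainADMM} already holds for the shift-LQR update.
\end{thm}

The upper bounds follow from Propositions~\ref{prop:ellipsoid}, \ref{prop:realization}, and~\ref{prop:lifting}. The lower bounds follow from Propositions~\ref{prop:lowerEll}, \ref{prop:lowerStat}, and~\ref{prop:lowerLin}. As a preparation, we record the standard fact that a small margin suffices to make an admissible trajectory converge. For our purposes, it matters that the construction is linear.

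\begin{lem}
\label{lem:damping}
Let $K$ be stabilizing and let $\theta\in(0,1)$. Then, there are $N\geq1$ and a linear map $v\mapsto\tilde v$ between trajectories of \eqref{eq:sys} such that $\tilde x(0)=x(0)$, $\tilde u(k)=K\tilde x(k)$ for $k\geq N$, and $\theta\tilde v$ is admissible whenever $v$ is.
\end{lem}

\begin{proof}
For $r\in(0,1)$, we start at $\tilde x(0):=x(0)$ and apply $\tilde u(k):=r^ku(k)+Ke(k)$ with $e(k):=\tilde x(k)-r^kx(k)$. Then, $e(0)=0$ and
$$
e(k+1)=Se(k)+(1-r)r^kx(k+1).
$$
Since $S$ is Schur stable and $\XSet$ is bounded, $\sup_k\|e(k)\|=O(1-r)$ holds uniformly over admissible $v$. We fix $r$ such that $(e(k),Ke(k))\in(\theta^{-1}-1)\DSet$ for all $k$ and all admissible $v$. This gives $\tilde v(k)\in\theta^{-1}\DSet$. Moreover, $\tilde x(k)\to0$ uniformly over admissible $v$. Hence, $\tilde x(N)\in\TSet_K$ for some common $N$. From time $N$ on, we use $\tilde u=K\tilde x$ instead.
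\end{proof}

\section{Large invariant ellipsoids around the origin}
\label{sec:ellipsoids}

We begin with the upper bounds in \eqref{eq:mainEll} and \eqref{eq:mainStat}.

\begin{prop}
\label{prop:ellipsoid}
For every $t>2n$, there is an invariant ellipsoid $\ESet$ with $\CSet\subseteq t\,\ESet$.
\end{prop}

The proof rests on two lemmas. The first is a matrix version of the estimate behind \cite{Boyd1987}.

\begin{lem}
\label{lem:peak}
Let $\Phi\in\R^{n\times n}$, $C$, and $E$ satisfy $\Phi^\top\Phi+C^\top C\preceq I_n$ and $\Phi\Phi^\top+EE^\top\preceq I_n$. Then,
$$
\sum_{k=0}^\infty\|C\Phi^kE\|_F\leq2n.
$$
\end{lem}

\begin{proof}
Both $\|C\Phi^j\|_F^2$ and $\|\Phi^jE\|_F^2$ are at most $\|\Phi^j\|_F^2-\|\Phi^{j+1}\|_F^2$. Each of the two sequences thus sums to at most $n$. We further have
$$
\|C\Phi^{2j}E\|_F\leq\|C\Phi^j\|_F\|\Phi^jE\|_F\qquad\text{and}\qquad\|C\Phi^{2j+1}E\|_F\leq\|C\Phi^{j+1}\|_F\|\Phi^jE\|_F.
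$$
By the Cauchy--Schwarz inequality, the even and the odd terms each contribute at most $n$.
\end{proof}

The second lemma deals with the dual of the LMIs. It involves the nonempty convex set
$$
\VSet:=\{V=V^\top\in\R^{n\times n}\mid xx^\top\preceq V,\ \forall x\in\CSet\},
$$
which describes the ellipsoids containing $\CSet$.

\begin{lem}
\label{lem:backward}
Let $p\in\R^s$ be a probability vector and let $\Omega:=\sum_ip_ic_ic_i^\top$. Assume that $\Lambda\succeq0$ and $\Gamma\succeq0$ satisfy
\begin{equation}
\label{eq:dissipation}
x^\top(\Lambda+\Gamma)x\leq(Ax+Bu)^\top\Lambda(Ax+Bu)+v^\top\Omega v
\end{equation}
for every $v=(x,u)\in\R^{n+m}$. Then, $\inf_{V\in\VSet}\tr(\Gamma V)\leq4n^2$.
\end{lem}

\begin{proof}
We first turn \eqref{eq:dissipation} into a system that runs backward in time. If two matrices satisfy $\|X_1v\|\leq\|X_2v\|$ for all $v$, then $X_1=FX_2$ for a contraction $F$. Indeed, we can set $FX_2v:=X_1v$ on the range of $X_2$ and $F:=0$ on its orthogonal complement. We apply this fact twice. With $W:=(\Lambda+\Gamma)^{1/2}$, we obtain contractions $\begin{pmatrix}F_1&F_2\end{pmatrix}$ and $\binom{G_1}{G_2}$ such that
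$$
Wx=F_1\Lambda^{1/2}(Ax+Bu)+F_2\Omega^{1/2}v,\qquad\Lambda^{1/2}=G_1W,\qquad\Gamma^{1/2}=G_2W.
$$
The $n\times n$ matrix $\Phi:=F_1G_1$ satisfies
\begin{align*}
\Phi^\top\Phi+G_2^\top G_2&\preceq G_1^\top G_1+G_2^\top G_2\preceq I_n,\\
\Phi\Phi^\top+F_2F_2^\top&\preceq F_1F_1^\top+F_2F_2^\top\preceq I_n.
\end{align*}
For $\Theta_k:=G_2\Phi^kF_2$, Lemma~\ref{lem:peak} thus yields $h:=\sum_k\|\Theta_k\|_F\leq2n$.

Now, consider an admissible trajectory with $x(k)\to0$. The vectors $w(k):=\Omega^{1/2}v(k)$ satisfy $\|w(k)\|^2=\sum_ip_i(c_i^\top v(k))^2\leq1$ and
$$
Wx(k)=\Phi Wx(k+1)+F_2w(k).
$$
Since $\Phi$ is a contraction and $x(k)\to0$, iterating this relation leads to
\begin{equation}
\label{eq:reconstruction}
\Gamma^{1/2}x_0=G_2Wx_0=\sum_{k=0}^\infty\Theta_kw(k).
\end{equation}
The matrices $\Theta_k$ are the same for all trajectories, no matter which controller generates them.

We next enclose the right-hand side of \eqref{eq:reconstruction} in an ellipsoid. The matrix
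$$
V_0:=h\sum_{k:\,\Theta_k\neq0}\frac{\Theta_k\Theta_k^\top}{\|\Theta_k\|_F}
$$
has trace $h^2$. For every $g\in\R^n$, the Cauchy--Schwarz inequality gives
$$
\big(g^\top\Gamma^{1/2}x_0\big)^2\leq\Big(\sum_k\|\Theta_k^\top g\|\Big)^2\leq g^\top V_0g.
$$
According to Lemma~\ref{lem:damping}, this applies to $x_0=\theta x$ for all $x\in\CSet$ and $\theta\in(0,1)$. For $\theta\to1$, we infer $\Gamma^{1/2}xx^\top\Gamma^{1/2}\preceq V_0$ on $\CSet$.

It remains to account for a possibly singular $\Gamma$. Let $\Gamma^{-1/2}$ denote the pseudoinverse of $\Gamma^{1/2}$, let $\Pi_0$ be the orthogonal projection onto the kernel of $\Gamma$, and let $b:=\sup_{x\in\CSet}\|x\|$. The decomposition $x=\Gamma^{-1/2}\Gamma^{1/2}x+\Pi_0x$ shows that
$$
V:=(1+\delta)\,\Gamma^{-1/2}V_0\Gamma^{-1/2}+(1+\delta^{-1})\,b^2\,\Pi_0
$$
belongs to $\VSet$ for every $\delta>0$. Since $\tr(\Gamma V)\leq(1+\delta)h^2$, the claim follows.
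\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ellipsoid}]
Let $C_x:=\begin{pmatrix}I_n&0\end{pmatrix}$ and $C_+:=\begin{pmatrix}A&B\end{pmatrix}$. We claim that there are $\Sigma\succeq0$ of size $n+m$ and $V\in\VSet$ with
\begin{equation}
\label{eq:lmi}
C_x\Sigma C_x^\top-C_+\Sigma C_+^\top\succ0,\qquad C_x\Sigma C_x^\top-V\succ0,\qquad t^2-c_i^\top\Sigma c_i>0\quad\forall i.
\end{equation}
Assume the opposite. The values of the left-hand sides then form a convex set that misses an open convex cone. By separation, there are $\Lambda\succeq0$, $\Gamma\succeq0$, and $p\geq0$, not all zero, such that
$$
\tr\!\big(\Lambda(C_x\Sigma C_x^\top-C_+\Sigma C_+^\top)\big)+\tr\!\big(\Gamma(C_x\Sigma C_x^\top-V)\big)+\sum_ip_i\big(t^2-c_i^\top\Sigma c_i\big)\leq0
$$
for all $\Sigma\succeq0$ and $V\in\VSet$. Large multiples of $\Sigma=vv^\top$ yield \eqref{eq:dissipation} with $\Omega:=\sum_ip_ic_ic_i^\top$. The choice $\Sigma=0$ yields
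\begin{equation}
\label{eq:dualValue}
t^2\sum_ip_i\leq\tr(\Gamma V)\qquad\forall V\in\VSet.
\end{equation}
If $p=0$, we evaluate \eqref{eq:dissipation} for a stabilizing feedback and find $\Lambda+\Gamma\preceq S^\top\Lambda S$. Hence, $\Lambda\preceq(S^k)^\top\Lambda S^k\to0$, and all multipliers would vanish. We may thus normalize $\sum_ip_i=1$. But then, \eqref{eq:dualValue} and Lemma~\ref{lem:backward} imply $t\leq2n$, which is a contradiction.

Given a solution of \eqref{eq:lmi}, we set $Y:=C_x\Sigma C_x^\top\succ0$ and $K:=\Sigma_{21}Y^{-1}$, where $\Sigma_{21}$ is the lower-left $m\times n$ block of $\Sigma$. A Schur complement shows that
$$
\binom{I_n}{K}Y\binom{I_n}{K}^{\!\top}\preceq\Sigma.
$$
The first condition in \eqref{eq:lmi} therefore gives $SYS^\top\prec Y$. Thus, $K$ is stabilizing and $S$ maps $\ESet:=\{x\mid x^\top Y^{-1}x\leq t^{-2}\}$ into itself. The third condition gives $(x,Kx)\in\DSet$ on $\ESet$, and the second gives $\CSet\subseteq t\,\ESet$.
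\end{proof}

\begin{rem}
The proof does not use that the $c_i$ are scaled unit vectors. It covers every bounded symmetric polytope \eqref{eq:setD}, including mixed state and input constraints.
\end{rem}

\begin{rem}
The result also certifies standard designs that do not know $\CSet$. Let $Y^\ast$ maximize $\log\det Y$ over $Y=C_x\Sigma C_x^\top$ subject to $\Sigma\succeq0$, $C_+\Sigma C_+^\top\preceq Y$, and $c_i^\top\Sigma c_i\leq1$. Let $\ESet^\ast:=\{x\mid x^\top(Y^\ast)^{-1}x\leq1\}$. Optimality implies $\tr((Y^\ast)^{-1}Y)\leq n$ and hence $Y\preceq nY^\ast$ for every feasible $Y$. Solutions of \eqref{eq:lmi} are feasible after division by $t^2$. We conclude that
$$
\ESet^\ast\subseteq\CSet\subseteq2n^{3/2}\ESet^\ast\qquad\text{and}\qquad\vol(\CSet)\leq(2n)^n\vol(\ESet^\ast).
$$
One convex program of size $n+m$ thus bounds $\CSet$ from both sides.
\end{rem}

The gain in Proposition~\ref{prop:ellipsoid} need not be an LQR gain. Since the LQR provides the reference set in \cite{SchulzeDarup2019} and the usual terminal set in MPC, we add a weaker bound for this class.

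\begin{prop}
\label{prop:lqr}
For every $t>4n^2$, there are diagonal weights $Q\succ0$ and $R\succ0$ whose LQR gain satisfies $\CSet\subseteq t\,\TSet_K$.
\end{prop}

\begin{proof}
For a probability vector $p>0$, we choose $\diag(Q,R):=\Omega=\sum_ip_ic_ic_i^\top$. Let $\phi_i(p)$ be the supremum of $|c_i^\top(S^kx_0,KS^kx_0)|$ over $k\in\N$ and $x_0\in\CSet$. We have to find $p$ with $\max_i\phi_i(p)\leq t$.

The Riccati relations $P=Q+K^\top RK+S^\top PS$ and $RK+B^\top PS=0$ imply
\begin{equation}
\label{eq:costate}
Px=Qx+K^\top Ru+S^\top P(Ax+Bu)
\end{equation}
for all $x$ and $u$. We define
$$
\Phi:=P^{1/2}SP^{-1/2},\qquad C:=\Omega^{1/2}\binom{I_n}{K}P^{-1/2},\qquad E:=(I_n-\Phi\Phi^\top)^{1/2}.
$$
Since $\Phi^\top\Phi+C^\top C=I_n$, Lemma~\ref{lem:peak} applies to $\Theta_k:=C\Phi^kE$. Along an admissible trajectory from $x_0$, \eqref{eq:costate} gives $P^{1/2}x_0=\sum_l(\Phi^\top)^lC^\top w(l)$, where $w(l):=\Omega^{1/2}v(l)$ has norm at most one. Hence, the vectors
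$$
g_j:=E(\Phi^\top)^jP^{1/2}x_0=\sum_{l=0}^\infty\Theta_{j+l}^\top w(l)
$$
have norm at most $2n$. Due to $\sum_j\Phi^jE^2(\Phi^\top)^j=I_n$, we further have $C\Phi^kP^{1/2}x_0=\sum_j\Theta_{k+j}g_j$. The $i$-th entry of the left-hand side is $\sqrt{p_i}\,c_i^\top(S^kx_0,KS^kx_0)$. With $\Theta_{k,i}$ denoting the $i$-th row of $\Theta_k$, we obtain
$$
\sum_ip_i\phi_i(p)\leq2n\sum_k\sum_i\sqrt{p_i}\,\|\Theta_{k,i}\|\leq2n\sum_k\|\Theta_k\|_F\leq4n^2.
$$

To pass from this average to the maximum, fix $\delta\in(0,1)$ and let $p_i(q):=(1-\delta)q_i+\delta/s$ for probability vectors $q$. The functions $\phi_i(p(q))$ are continuous, since $K$ depends continuously on the weights and $S$ is Schur stable. We assign to $q$ all probability vectors supported on the indices that maximize $\phi_i(p(q))$. This set-valued map has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. There, $(1-\delta)\max_i\phi_i\leq\sum_ip_i\phi_i\leq4n^2$. A small $\delta$ completes the proof.
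\end{proof}

\section{Design parameters for a large linear regime}
\label{sec:design}

We now study the slice $\SSet$. A \emph{linear law} is a sequence of matrices $U_k$ that defines the inputs $u(k)=U_kx_0$. Its \emph{domain} is the set of all $x_0$ that lead to an admissible trajectory. Every linear controller with a linear initialization defines a linear law, regardless of its order or time dependence. In particular, $\SSet$ is contained in the domain of a linear law. According to the next proposition, the converse holds up to an arbitrarily small loss.

\begin{prop}
\label{prop:realization}
Let $\GSet$ be the domain of a linear law, let $\theta\in(0,1)$, and let $M\geq1$, $Q$, $R$, and $D_\mu$ be arbitrary within the setting of Section~\ref{sec:background}. Then, there are $N$ and $D_0$ such that the shift-LQR update and every sufficiently large $\rho$ yield a Schur stable linear loop with $\theta\GSet\subseteq\SSet$.
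\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:damping}, with the LQR gain and some $\theta'\in(\theta,1)$, to the trajectories of the linear law. The resulting $\tilde v$ depends linearly on $x_0$ and stays in $(\theta/\theta')\DSet$ for $x_0\in\theta\GSet$. Let $D_0x_0$ be the plan formed by its first $N$ steps.

Consider the subspace of states of the linear loop with $z^{(0)}\in\ASet(x)$ and $\mu^{(0)}=0$. It contains the initialization. Without the projection, every iteration returns $\mu=0$, and an iteration that starts from $\mu=0$ returns a plan in $\ASet(x)$. Shifting such a plan gives a plan in $\ASet(Ax+Bu)$. Hence, the subspace is invariant, and every state reaches it within two time steps. It suffices to analyze the loop there.

Let $D_Kx$ be the plan generated by the LQR. By the choice of $P$, it minimizes $y^\top Hy$ over $\ASet(x)$. Thus, \eqref{eq:admmY} leads to
$$
z^{(j)}-D_Kx=\big(I+\rho^{-1}H_0\big)^{-j}\big(z^{(0)}-D_Kx\big),
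$$
where $H_0$ is the compression of $H$ to the subspace $\ASet(0)$. For $\rho\to\infty$, the transition matrix $\Psi_\rho$ of the loop therefore converges to the matrix $\Psi_\infty$ of a loop that only executes and shifts its plan. This limit loop agrees with the LQR after $N$ steps, so $\Psi_\infty$ is Schur stable. Consequently, $\Psi_\rho$ is Schur stable for large $\rho$, and $\Psi_\rho^k\to\Psi_\infty^k$ uniformly in $k$.

In the limit loop, the trajectory is $\tilde v$ and every plan is a window of $\tilde v$. For $x_0\in\theta\GSet$, states and plans hence lie in $(\theta/\theta')\XSet$ and $(\theta/\theta')\ZSet$, respectively. Since $\GSet$ is bounded and $\theta<\theta'$, every sufficiently large $\rho$ gives $x(k)\in\XSet$ and $z^{(j)}(k)\in\ZSet$ in the linear loop for all $x_0\in\theta\GSet$, $k\in\N$, and $j\in\{0,\dots,M\}$. Restoring the projection then changes nothing, i.e., $\theta\GSet\subseteq\SSet$.
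\end{proof}

As a consequence, $\kadmm$ equals the infimum of $\kappa(\GSet)$ over the domains of all linear laws. In particular, $\kadmm\leq\kstat$. Finding a good linear law amounts to selecting admissible trajectories linearly in $x_0$, which is dual to finding a projection of small norm.

\begin{prop}
\label{prop:lifting}
For every $t>\lambda_n$, there is a linear law whose domain $\GSet$ satisfies $\CSet\subseteq t\,\GSet$.
\end{prop}

\begin{proof}
Fix a stabilizing $K$, let $\theta:=\lambda_n/t$, and take $N$ from Lemma~\ref{lem:damping}. Let $\PSet\subset\R^{n+Nm}$ consist of all vectors $(x_0,u(0),\dots,u(N-1))$ that lead to $v(k)\in\DSet$ for $k<N$ and to $x(N)\in\TSet_K$. This is a symmetric polytope with nonempty interior. If $C_0$ denotes the matrix that extracts $x_0$, the lemma gives $\theta\CSet\subseteq C_0\PSet$.

We equip $\R^{n+Nm}$ with the norm $g\mapsto\max_{\zeta\in\PSet}g^\top\zeta$. Evaluation at the $d$ vertices of $\PSet$ embeds this space isometrically into $(\R^d,\|\cdot\|_\infty)$. There, some projection of norm at most $\lambda_n$ maps onto the image of the $n$-dimensional range of $C_0^\top$. By restriction, we obtain a projection $\Pi$ of $\R^{n+Nm}$ onto the range of $C_0^\top$ with norm at most $\lambda_n$. It has the form $\Pi=C_0^\top D^\top$ with $C_0D=I_n$. The transpose $DC_0$ has the same norm in the dual space, whose unit ball is $\PSet$. Hence,
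$$
D\,(t^{-1}\CSet)\subseteq\lambda_n^{-1}DC_0\PSet\subseteq\PSet.
$$
The desired law applies the $N$ inputs contained in $Dx_0$ and continues with $u=Kx$.
\end{proof}

\begin{rem}
For every second-order system, such as the double integrator in \cite{SchulzeDarup2019}, one iteration per time step can thus be certified on $\theta\CSet$ for any $\theta<3/4$. The large $\rho$ in Proposition~\ref{prop:realization} agrees with the benchmark in \cite{SchulzeDarup2019}, where the largest slices occur for the largest $\rho$. It also slows down the optimization, and we make no claim about the closed-loop cost.
\end{rem}

\section{Worst-case benchmarks}
\label{sec:benchmarks}

It remains to prove the lower bounds. The first two use single-input systems with widely separated time scales. For $\epsilon\in(0,1)$ and $a_j:=1-\epsilon^j$, consider
\begin{equation}
\label{eq:family}
x_j(k+1)=a_j^{-1}e^{\iu\omega_j}\big(x_j(k)+\epsilon^ju(k)\big),\qquad j=1,\dots,L,
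\end{equation}
with a real input $|u|\leq1$. We either take $\omega_j=0$ and real $x_j$, so that $n=L$, or distinct $\omega_j\in(0,\pi)$ and complex $x_j$, so that $n=2L$. Both variants are controllable. The box $\XSet$ bounds every real coordinate by one. For inputs with $|u(k)|\leq1$, the state remains bounded if and only if
\begin{equation}
\label{eq:abel}
x_j(0)=-\sum_{k=0}^\infty\epsilon^ja_j^k\,e^{-\iu\omega_jk}u(k),\qquad j=1,\dots,L.
\end{equation}
In this case, $|x_j(k)|\leq1$ for all $k$. Hence, $\CSet$ is the set of all states \eqref{eq:abel}.

Let $k_0:=0$ and $k_j:=\epsilon^{-j-1/2}$. For each $j$, the weights $\epsilon^ja_j^k$ sum to one, and their mass on the window $k_{j-1}\leq k<k_j$ tends to one as $\epsilon\to0$. The modes can thus be served one after the other. More precisely, let $u(k)=-f_j(k)$ on the $j$-th window and $u(k)=0$ for $k\geq k_L$, where the $f_j$ are fixed bounded sequences. Since Ces\`aro convergence implies Abel convergence, the state \eqref{eq:abel} satisfies
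\begin{equation}
\label{eq:windows}
\lim_{\epsilon\to0}x_j(0)=\lim_{l\to\infty}\frac1l\sum_{k=0}^{l-1}e^{-\iu\omega_jk}f_j(k)
\end{equation}
whenever the right-hand side exists.

The next proof adapts the all-pass products that show the sharpness of the bound in \cite{Boyd1987}.

\begin{prop}
\label{prop:lowerEll}
For the real variant of \eqref{eq:family}, we have $\liminf_{\epsilon\to0}\kell\geq2n-1$.
\end{prop}

\begin{proof}
Let $\ESet$ be an invariant ellipsoid with gain $K$, and let $\langle\cdot,\cdot\rangle_\ESet$ be the inner product whose unit ball is $\ESet$. We define $J_j:=\epsilon^j(I_n-a_jS)^{-1}$. For $y=J_jx$, we have $x-y=a_j\epsilon^{-j}(y-Sy)$. Invariance of $\ESet$ gives $\langle y-Sy,y\rangle_\ESet\geq0$ and thus
$$
\|x-2y\|_\ESet^2=\|x\|_\ESet^2-4\langle x-y,y\rangle_\ESet\leq\|x\|_\ESet^2.
$$
Hence, $I_n-2J_j$ maps $\ESet$ into itself. By convexity and symmetry, so does $J_j$, and therefore also
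$$
J:=J_1(I_n-2J_2)\cdots(I_n-2J_n).
$$
For $i<j$, the resolvent identity reads
$$
J_iJ_j=\frac{\epsilon^ia_j}{\epsilon^i-\epsilon^j}J_j-\frac{\epsilon^ja_i}{\epsilon^i-\epsilon^j}J_i,
$$
where the two fractions tend to $1$ and $0$, respectively. Multiplying a sum $\sum_{i<j}\gamma_iJ_i$ by $I_n-2J_j$ thus preserves its coefficients in the limit and adds $J_j$ with the limiting coefficient $-2\sum_{i<j}\gamma_i$. By induction, $J=\sum_j\gamma_jJ_j$ with coefficients that do not depend on $K$ and that satisfy
$$
(\gamma_1,\gamma_2,\gamma_3,\gamma_4,\dots)\to(1,-2,2,-2,\dots).
$$
Applying \eqref{eq:abel} to $u(k)=KS^kx$ yields $KJ_jx=-x_j$. Consequently, $|\sum_j\gamma_jx_j|=|KJx|\leq1$ for every $x\in\ESet$. On the other hand, \eqref{eq:windows} with $f_j\equiv(-1)^{j-1}$ provides points of $\CSet$ that tend to $(1,-1,1,\dots)$. At these points, $\sum_j\gamma_jx_j\to2n-1$.
\end{proof}

The previous argument is specific to ellipsoids. The next one applies to the whole set $\TSet_K$. It shows that a static gain has to act on all oscillating modes at once, whereas a controller with memory can postpone the slow ones.

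\begin{prop}
\label{prop:lowerStat}
Consider the complex variant of \eqref{eq:family} with $\omega_1,\dots,\omega_L,\pi$ linearly independent over the rationals. Then, $\liminf_{\epsilon\to0}\kstat\geq2n/\pi$. Moreover, there are linear laws with domains $\GSet_\epsilon$ such that
\begin{equation}
\label{eq:volumeRatio}
\liminf_{\epsilon\to0}\ \inf_{K\text{ stabilizing}}\ \frac{\vol(\GSet_\epsilon)}{\vol(\TSet_K)}\geq\frac{n!}{2^{n/2}}.
\end{equation}
\end{prop}

\begin{proof}
We first construct the linear laws. For $\xi\in\C^L$, we choose $f_j(k):=2\re(\xi_je^{\iu\omega_jk})$. By \eqref{eq:windows}, the associated state \eqref{eq:abel} equals $W_\epsilon\xi$ for a real-linear map $W_\epsilon$ that tends to the identity. For small $\epsilon$, the choice $\xi:=W_\epsilon^{-1}x_0$ thus defines a linear law with
\begin{equation}
\label{eq:polydisc}
W_\epsilon\big\{\xi\in\C^L\mid\max\nolimits_j|\xi_j|\leq\tfrac12\big\}\subseteq\GSet_\epsilon\subseteq\CSet.
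\end{equation}

We next consider stabilizing gains along a sequence $\epsilon\to0$ and write them as $Kx=2\sum_j\re(K_jx_j)$ with $K_j\in\C$. Assume that they converge to some $K^\ast$. In the coordinates $x_1,\dots,x_L,\bar x_1,\dots,\bar x_L$, the diagonal entries of $S$ tend to the distinct numbers $e^{\pm\iu\omega_j}$. The off-diagonal entries in the rows of $x_j$ and $\bar x_j$ are $O(\epsilon^j)$. For a fixed $j$, we multiply the row of $x_j$ by $\sqrt\epsilon$ and divide its column by $\sqrt\epsilon$, which preserves the eigenvalues. The Gershgorin disc of this row then has the center $a_j^{-1}e^{\iu\omega_j}(1+\epsilon^jK_j)$ and the radius $O(\epsilon^{j+1/2})$, while all other radii are $O(\sqrt\epsilon)$. For small $\epsilon$, this disc is isolated and hence contains an eigenvalue. Schur stability requires
$$
1-\epsilon^j|K_j|\leq|1+\epsilon^jK_j|\leq1-\epsilon^j+O(\epsilon^{j+1/2}),
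$$
so that $|K_j^\ast|\geq1$. Now, let $x$ be an accumulation point of states taken from the corresponding sets $\TSet_K$. Passing to the limit in the input constraint for each fixed $k$ gives $|2\sum_j\re(K_j^\ast e^{\iu\omega_jk}x_j)|\leq1$. By Kronecker's theorem, the vectors $(e^{\iu\omega_jk})_j$ with $k\in\N$ are dense in the torus. We conclude that
\begin{equation}
\label{eq:crossBody}
\sum_{j=1}^L|x_j|\leq\frac12.
\end{equation}

For the first claim, suppose that $\CSet\subseteq t\,\TSet_K$ holds with a fixed $t$ along a sequence $\epsilon\to0$. By \eqref{eq:polydisc}, the sets $\TSet_K$ eventually contain a fixed ball. Hence, the gains are bounded and a subsequence converges. For $f_j(k):=\sign\cos(\omega_jk)$, the limit in \eqref{eq:windows} equals $2/\pi$ by equidistribution. Thus, \eqref{eq:crossBody} applies to $x_j=2/(\pi t)$, which gives $t\geq4L/\pi=2n/\pi$.

For the second claim, note that $\vol(\TSet_K)\to0$ along gains with $\|K\|\to\infty$, since $\TSet_K\subseteq\{x\in\XSet\mid|Kx|\leq1\}$. Along convergent gains, Fatou's lemma on the bounded set $\XSet$ bounds $\limsup\vol(\TSet_K)$ by the volume $(\pi/2)^L/n!$ of the set \eqref{eq:crossBody}. Finally, \eqref{eq:polydisc} gives $\liminf\vol(\GSet_\epsilon)\geq(\pi/4)^L$, and \eqref{eq:volumeRatio} follows.
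\end{proof}

For odd $n\geq3$, we add a decoupled state that vanishes after one step. Restricting to initial states where it is zero then gives the lower bound in \eqref{eq:mainStat}. By Proposition~\ref{prop:realization}, the slice $\SSet$ can contain $\theta\GSet_\epsilon$ for any $\theta<1$. Hence, the volume ratio tabulated in \cite{SchulzeDarup2019} can come arbitrarily close to $n!/2^{n/2}$ or exceed it, even if the LQR is replaced by the best of all static gains. Against that gain, it never exceeds $(2n)^n$ according to Proposition~\ref{prop:ellipsoid}.

The last benchmark shows that $\lambda_n$ cannot be improved. We use the trace duality that is standard for projection constants (see, e.g., \cite{Koenig2003}).

\begin{prop}
\label{prop:lowerLin}
Let $\LSet\subseteq\R^m$ be a subspace of dimension $n$. Then, there is a system with $n$ states and $m$ inputs that satisfies Assumption~\ref{ass:main} and for which the domain $\GSet$ of every linear law has $\kappa(\GSet)\geq\lambda(\LSet)$.
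\end{prop}

\begin{proof}
The projections onto $\LSet$ form an affine space, whose directions are spanned by the matrices $ef^\top$ with $e\in\LSet$ and $f\perp\LSet$. By the Hahn--Banach theorem, there is $T\in\R^{m\times m}$ such that $\tr(TX)\leq\|X\|_\infty$ for all $X$ and $\tr(T\Pi)=\lambda(\LSet)$ for all projections $\Pi$ onto $\LSet$. In particular, $f^\top Te=0$ for $e$ and $f$ as above. Hence, $\LSet$ is invariant under $T$, and the restriction of $T$ to $\LSet$ has the trace $\lambda(\LSet)$. Every real square matrix is similar to its transpose. Thus, $T^\top$ also has an $n$-dimensional invariant subspace with this trace. We take a basis of this subspace as the rows of $B$ and obtain
$$
BT=T_0B\qquad\text{with}\qquad\tr T_0=\lambda(\LSet).
$$

Let $A:=2I_n$ and $\USet:=[-1,1]^m$, and let $\XSet$ be a symmetric box containing $B\USet$. The system is controllable since $B$ has rank $n$. Every state $Bu$ with $u\in\USet$ is an equilibrium for the input $-u$, so $B\USet\subseteq\CSet$. Now, let a linear law satisfy $\CSet\subseteq t\,\GSet$. The input constraints imply $\|U_kB\|_\infty\leq t$ for all $k$. Hence, $U:=-\sum_k2^{-k-1}U_k$ is well-defined and satisfies $\|UB\|_\infty\leq t$. Since
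$$
2^{-k}x(k)=x_0+\sum_{l=0}^{k-1}2^{-l-1}BU_lx_0
$$
tends to zero for all $x_0$ near the origin, we have $BU=I_n$. Therefore,
$$
\lambda(\LSet)=\tr(T_0BU)=\tr(BTU)=\tr(TUB)\leq\|UB\|_\infty\leq t,
$$
which proves the claim.
\end{proof}

Taking the supremum over $\LSet$ completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and outlook}
\label{sec:conclusions}

We compared three certificates based on linear dynamics with the maximal control invariant set. Invariant ellipsoids lose at most a factor $2n$, and this bound is exact up to an additive one. Maximal admissible sets of static gains lose the same order in the worst case. The linear regime of real-time ADMM covers as much as any linear controller, and its worst-case loss is exactly $\lambda_n\sim\sqrt n$. Large slices as observed in \cite{SchulzeDarup2019} are therefore not merely an effect of comparing with one particular LQR. At the same time, no choice of $M$, $\rho$, or the linear updates improves on $\lambda_n$. Any further gain in the worst case has to come from active projections or a nonlinear initialization.

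Several questions remain open. First, we did not close the gap between $2n-1$ and $2n$, nor did we find the best constant for static gains. Second, the worst-case loss of a tuned LQR is only located between the orders $n$ and $n^2$. Third, our proofs need symmetric constraints, so for other boxes they only apply to a symmetric subset. Fourth, it would be valuable to know how fast the loss decreases from $\lambda_n$ toward one with $M$ once the projections are allowed to act.

\end{document}
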